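\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The conditional gradient method for unbounded multiobjective optimization: criticality and convergence of the iterates without the dual cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of the multiobjective conditional gradient method on an unbounded region requires all gradients to lie in the interior of the dual of the recession cone. We remove this requirement by means of a new step size, leaving the subproblem unchanged. If one level set is bounded and the cones of common non-ascent recession directions contain no line, then the limit points of the best iterates are Pareto critical. The gap is $O(1/\sqrt{k})$ in general and $O(1/k)$ for convex objectives, and in the convex case no step size rule can certify a vanishing gap under a weaker hypothesis. With a vanishing regularization, the whole sequence converges for convex objectives, and the merit function decreases at a rate arbitrarily close to $O(1/k)$.
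\end{abstract}

\section{Introduction}

In multiobjective optimization, several criteria that usually disagree have to be minimized at once, and one looks for a point at which they cannot all be improved \cite{Mie}. We study the problem
\begin{equation}\label{mop}
\min\ F(x)\qquad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $F=(F_1,\dots,F_m):\R^n\to\R^m$ is continuously differentiable and $\Omega\subset\R^n$ is nonempty, closed and convex.

For compact $\Omega$, the conditional gradient method was extended to \eqref{mop} in \cite{AFP}; see \cite{CYZ,GGM,CZTY2} for later developments. Chen, Zhao, Tang and Yang \cite{CZTY}, following the scalar work of Ferreira and Sosa \cite{FS}, allowed $\Omega$ to be unbounded under the following condition on its recession cone $\Omega^\infty$.
\begin{description}
\item[(A1)] $\ip{\nabla F_i(x)}{v}>0$ for all $x\in\Omega$, all $v\in\Omega^\infty\setminus\{0\}$ and all $i$.
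\end{description}
Their main result \cite[Theorem 4.1]{CZTY} is that, with the adaptive step size, all limit points are Pareto critical. For convex $F$ they add an $O(1/k)$ bound \cite[Theorem 4.3]{CZTY}, whose constant involves the largest distance between an iterate and the solution of its subproblem.

Two difficulties remain. First, (A1) is severe: when $\Omega$ is a cone, it forces the origin to minimize all objectives simultaneously. It cannot simply be deleted, even if every subproblem is solvable (Example \ref{ex:jam}). Second, \cite[Theorem 4.2]{CZTY} asserts that the whole sequence converges when $F$ is convex, but the argument covers only limit points. The assertion fails already for $m=1$ on a rectangle, by \cite[Counterexample 3.7]{BCP}.

The other approaches to unbounded regions that we know of treat one objective and alter the subproblem or the directions. Wang, Lu and Mazumder \cite{WLM} handle the sum of a subspace and a compact set by taking gradient steps in the subspace. D\'iaz Mill\'an, Lu and Ugon \cite{DLU} intersect $\Omega$ with compact sets known to contain a level set. Away-step and boosted variants for unbounded polyhedra are studied computationally in \cite{BH}.

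Our algorithm treats one subproblem per iteration, over $\Omega$ itself. If the subproblem has no solution, it moves along an arbitrary non-ascent recession direction. We replace (A1) by an assumption (A2), which holds, for instance, whenever $\Omega$ contains no line and one objective is coercive. The contributions are as follows.
\begin{enumerate}[(i)]
\item With a new step size, and without convexity, all limit points of the best iterates are Pareto critical, and the gap is $O(1/\sqrt k)$. The conclusion of \cite[Theorem 4.1]{CZTY} is retained under (A1) (Theorem \ref{thm:crit}).
\item For convex $F$, a regularized version makes the whole sequence converge to a weak Pareto solution. Its rate is $O(\omega_k/k)$, where $\omega_k\to\infty$ is as slow as the user wishes (Theorem \ref{thm:conv}).
\item For convex $F$, the unregularized version has rate $O(1/k)$ (Theorem \ref{thm:rate}), and (A2) is necessary for any step size rule to certify a vanishing gap (Theorem \ref{thm:nec}).
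\end{enumerate}
There are two limitations. For nonconvex $F$ without (A1), a limit point of the full sequence is only shown to have the same objective vector as a Pareto critical point. Also, we do not know whether the factor $\omega_k$ in (ii) can be avoided with this subproblem.

Section \ref{sec:2} collects notation and elementary facts. The algorithm is described in Section \ref{sec:3} and analyzed in Section \ref{sec:4}. Section \ref{sec:5} contains two examples.

\section{Preliminaries}\label{sec:2}

We use the Euclidean inner product and norm, and write $\langle m\rangle=\{1,\dots,m\}$ and $e=(1,\dots,1)^\top\in\R^m$. The symbol $\preceq$ is the componentwise order and $JF$ is the Jacobian of $F$. We call $F$ convex if each $F_i$ is convex on $\Omega$. Throughout, each $\nabla F_i$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

Let $A$ be nonempty, closed and convex, and let $x\in A$. The recession cone
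\[
A^\infty=\{v:x+\tau v\in A\text{ for all }\tau\ge0\}
\]
is closed and convex and does not depend on $x$. It equals $\{0\}$ exactly when $A$ is bounded \cite[Section 8]{Roc}. By convexity and closedness of $\Omega$,
\begin{equation}\label{rec}
x^j,\ x^j+\tau_jv^j\in\Omega,\quad x^j\to\bar x,\quad v^j\to v,\quad \tau_j\to\infty\quad\Longrightarrow\quad v\in\Omega^\infty.
\end{equation}
Fix $\bar c$ in the relative interior of the dual cone of $\Omega^\infty$; it is used only in the proofs. Then
\begin{equation}\label{cbar}
\ip{\bar c}{v}\ge0\ \text{ for all }v\in\Omega^\infty,\quad\text{with equality only if }-v\in\Omega^\infty.
\end{equation}
Indeed, in the case of equality, $\ip{\cdot}{v}$ attains its minimum over the dual cone at a relative interior point, so it vanishes on that cone.

For a continuously differentiable $G:\R^n\to\R^m$ and $x\in\Omega$, put
\[
\theta_G(x)=\inf_{y\in\Omega}\max_{i\in\langle m\rangle}\ip{\nabla G_i(x)}{y-x}\in[-\infty,0],\qquad
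u_G(x)=\sup_{y\in\Omega}\min_{i\in\langle m\rangle}\{G_i(x)-G_i(y)\}\in[0,\infty].
\]
We omit the subscript when $G=F$. A point $x$ is \emph{Pareto critical} if $\theta(x)=0$. It is a \emph{weak Pareto solution} if no feasible point is strictly better in all objectives, that is, if $u(x)=0$. We call $|\theta|$ the gap. The merit function $u$ is taken from \cite{TFY}. It bounds from above the quantity $\min_i\{F_i(x)-F_i(\bar x)\}$ used in \cite{CZTY}, for every $\bar x\in\Omega$.

\begin{lemma}\label{lem:merit}
\begin{enumerate}[\rm(i)]
\item Let $x^j\to\bar x$ in $\Omega$. If $\theta(x^j)\to0$, then $\theta(\bar x)=0$. If $u(x^j)\to0$, then $u(\bar x)=0$.
\item If $G(x')\preceq G(x)+\alpha e$ with $\alpha\in\R$, then $u_G(x')\le u_G(x)+\alpha$.
\item The supremum defining $u_G(x)$ may be restricted to those $y$ with $G(y)\preceq G(x)$.
\item If $G$ is convex, then $u_G(x)\le|\theta_G(x)|$.
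\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.}
Both $-\theta$ and $u$ are suprema of continuous functions, hence lower semicontinuous, which gives (i). Part (ii) is immediate. In (iii), any other $y$ gives a negative value, while $y=x$ gives zero. Part (iv) follows from $G_i(x)-G_i(y)\le-\ip{\nabla G_i(x)}{y-x}$.
\qed

\begin{lemma}[\cite{Beck}; see {\cite[Lemma 2.2]{CZTY}}]\label{lem:seq}
If $\Gamma>0$, $a_k\ge0$ and $a_{k+1}\le a_k-a_k^2/\Gamma$ for all $k\ge0$, then $a_k\le\Gamma/k$ for all $k\ge1$.
\end{lemma}

\section{The conditional gradient algorithm}\label{sec:3}

The subproblem for $G$ at $x\in\Omega$ is the usual one:
\begin{equation}\label{sub}
\min_{y\in\Omega}\ \max_{i\in\langle m\rangle}\ip{\nabla G_i(x)}{y-x}.
\end{equation}
An \emph{answer} for $G$ at $x$ is either a solution of \eqref{sub} or a \emph{ray}, by which we mean a unit vector $v\in\Omega^\infty$ with $JG(x)v\preceq0$. For polyhedral $\Omega$, the simplex method supplies an answer. Our convergence results hold for every choice of answers.

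\begin{proposition}
An answer exists at every $x\in\Omega$.
\end{proposition}
\noindent\textbf{Proof.}
The set $\{y\in\Omega:JG(x)(y-x)\preceq0\}$ is a nonempty closed convex level set of \eqref{sub}. If it is bounded, then \eqref{sub} has a solution. Otherwise it has a unit recession direction, which is a ray.
\qed\medskip

Fix a starting point $x^0\in\Omega$ and a number $\delta>0$, and let
\[
S=\{x\in\Omega:F(x)\preceq F(x^0)+2\delta e\},\qquad C(x)=\{v\in\Omega^\infty:JF(x)v\preceq0\}.
\]
\begin{description}
\item[(A2)] The set $S$ is bounded, and for each $x\in S$ the cone $C(x)$ contains no line.
\end{description}

\begin{remark}\label{rem:A}
The second half of (A2) is automatic if $\Omega$ contains no line. Under (A1) one has $C(x)=\{0\}$ for all $x$, so all answers for $F$ are solutions.

For convex $F$, (A1) implies (A2). Indeed, an unbounded $S$ would contain a half-line $x^0+\R_+v$ with $\|v\|=1$. Each $F_i$ is convex and bounded above on it, hence nonincreasing. Thus $v\in C(x)$ at every point $x$ of the half-line.
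\end{remark}

In our bounds, the role of the diameter of $\Omega$ is played by
\begin{equation}\label{D}
D=\inf_{c\in\R^n}\ \sup\big\{\|y-x\|-\ip{c}{y-x}:\ x\in S,\ y\in\Omega\big\}.
\end{equation}
The choice $c=0$ gives $D\le\operatorname{diam}\Omega$. If $\Omega\subset\R^n_+$, the choice $c=(1,\dots,1)^\top$ gives $D\le2\sup_{x\in S}\|x\|_1$.

\begin{proposition}\label{prop:D}
If $S$ is bounded and $\Omega$ contains no line, then $D<\infty$.
\end{proposition}
\noindent\textbf{Proof.}
By \eqref{cbar} and compactness, some multiple $c$ of $\bar c$ satisfies $\ip{c}{v}\ge2$ for all unit $v\in\Omega^\infty$. Suppose that $\|y^j-x^j\|-\ip{c}{y^j-x^j}\to\infty$ with $x^j\in S$ and $y^j\in\Omega$. Then $\|y^j-x^j\|\to\infty$. By \eqref{rec}, a subsequence of $(y^j-x^j)/\|y^j-x^j\|$ tends to a unit vector $v\in\Omega^\infty$. This vector satisfies $1-\ip{c}{v}\ge0$, a contradiction.
\qed\medskip

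At iteration $k$ the algorithm works with
\[
G^k(x)=F(x)+\lambda_kh(x)e,\qquad h(x)=\tfrac12\|x-x^0\|^2,
\]
and with a tolerance $\mu_k$. There are two versions:
\begin{align*}
\text{plain:}\quad&\lambda_k=0,&&M=L,&&\mu_k=\min\Big\{\frac{\delta R_0}{R_k},g_0,\dots,g_k\Big\};\\
\text{regularized:}\quad&\lambda_k=\frac{L\omega_k}{k+1},&&M=2L,&&\mu_k=\frac{\delta R_0}{R_k}\,\frac{\omega_k^{2/3}}{k+1}.
\end{align*}
The numbers $g_k$ and $R_k$ are computed below. The sequence $\{\omega_k\}$ is nondecreasing, with $\omega_0=1$ and $\omega_k\to\infty$, and $\omega_k/(k+1)$ is nonincreasing with limit zero. One may take $\omega_k=1+\ln(k+1)$, or a sequence of arbitrarily slow growth.

\medskip\noindent\textbf{Safeguarded CondG algorithm.}
\begin{description}
\item[Step 0] Choose $R_0>0$ with $\delta\le LR_0^2$. Set $q_0=0$ and $k=0$.
\item[Step 1] Obtain an answer for $G^k$ at $x^k$. If it is a solution $p^k$, set $g_k=|\theta_{G^k}(x^k)|$ and $r_k=\|p^k-x^k\|$. If it is a ray $v^k$, set $g_k=r_k=\infty$. In the plain version, \textbf{stop} if $g_k=0$.
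\item[Step 2] If $g_k<\mu_k$, make a \emph{null step}: set $\ell_k=t_k=0$ and $x^{k+1}=x^k$, and go to Step 4.
\item[Step 3] If the answer is a solution, set $v^k=(p^k-x^k)/r_k$. With $s_k=-\max_i\ip{\nabla G_i^k(x^k)}{v^k}\ge0$ and $\beta_k=\mu_k/(2R_k)$, set
\begin{equation}\label{step}
\ell_k=\min\Big\{r_k,\frac{\max\{s_k,\beta_k\}}{M}\Big\},\qquad t_k=\frac{\ell_k}{r_k},\qquad x^{k+1}=x^k+\ell_kv^k.
\end{equation}
\item[Step 4] Let $\tilde q=\max\{0,\,q_k+\ell_k/R_k-t_k\}$. If $\tilde q\le1$, set $(q_{k+1},R_{k+1})=(\tilde q,R_k)$. Otherwise make a \emph{doubling}: $(q_{k+1},R_{k+1})=(0,2R_k)$. Increase $k$ by one and return to Step 1.
\end{description}

Here $t_k=0$ when the answer is a ray. In both versions $x^k\in\Omega$ and $q_k\in[0,1]$, and each $\nabla G_i^k$ is $M$-Lipschitz on $\Omega$. The sequences $\{\lambda_k\}$ and $\{\mu_k\}$ are nonincreasing, and
\begin{equation}\label{mu}
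\mu_k\le\delta R_0/R_k\le\delta\le MR_k^2.
\end{equation}
The plain version makes no null steps and stops only at a Pareto critical point. From now on we assume that the algorithm does not stop.

\begin{remark}
In the plain version, if $r_k\le2R_k$, then $s_k=g_k/r_k\ge\beta_k$. Hence
\[
t_k=\min\Big\{1,\frac{|\theta(x^k)|}{L\|p^k-x^k\|^2}\Big\},
\]
which is the adaptive step size of \cite{AFP,CZTY}. The safeguard therefore acts only on distant answers. It gives them a minimal step length, even if the objectives increase.

Prescribing the length of a step is the idea of the normalized subgradient method \cite{Shor}; see \cite{Bach} for the duality between subgradient and conditional gradient methods. Running estimates of the gap appear in \cite{BPZ}. Vanishing Tikhonov regularization is classical. It is combined with scalar conditional gradient steps in \cite{GHL} and with multiobjective inertial dynamics in \cite{BS}.
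\end{remark}

\section{Convergence analysis}\label{sec:4}

Let $\pi_k=\max\{s_k,\beta_k\}\ell_k$, with $\pi_k=0$ at null steps. Let $\chi_k=1$ if iteration $k$ makes a doubling and $\chi_k=0$ otherwise. Finally, put
\[
\rho_k=\tfrac13\mu_k(1-q_k)\in[0,\mu_k/3],\qquad\Delta=u(x^0)+2\delta.
\]
If $S$ is bounded, then $\Delta<\infty$ by Lemma \ref{lem:merit}(iii). The first lemma shows that, between doublings, the reserve $\rho_k$ pays for any increase of the objectives.

\begin{lemma}\label{lem:desc}
At every step that is not null,
\begin{equation}\label{pi1}
\pi_k\ge M\ell_k^2\qquad\text{and}\qquad\pi_k\ge\frac{\mu_k^2}{4MR_k^2}.
\end{equation}
If in addition the answer is a solution, then
\begin{equation}\label{pi2}
\pi_k\ge t_kg_k\ge\min\Big\{g_k,\frac{g_k^2}{Mr_k^2}\Big\}.
\end{equation}
For all $k\ge0$,
\begin{gather}
G^k(x^{k+1})+\rho_{k+1}e\preceq G^k(x^k)+\Big(\rho_k-\frac{\pi_k}{6}+\frac{\chi_k\mu_k}{2}\Big)e,\label{desc}\\
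F(x^k)\preceq G^k(x^k)\preceq F(x^0)+\Big(2\delta-\frac16\sum_{j<k}\pi_j\Big)e.\label{sum}
\end{gather}
In particular, $x^k\in S$ for all $k$, and $\sum_k\pi_k\le6\Delta$.
\end{lemma}
\noindent\textbf{Proof.}
The first inequality in \eqref{pi1} follows from \eqref{step}. For a solution we have $s_k=g_k/r_k$, so $\pi_k\ge s_k\ell_k=t_kg_k$. Since $\ell_k\ge\min\{r_k,s_k/M\}$, this gives \eqref{pi2}. If $\ell_k<r_k$, then $\pi_k\ge\beta_k^2/M$. If $\ell_k=r_k$, then $\pi_k\ge g_k\ge\mu_k$. Together with \eqref{mu}, these two cases give the second inequality in \eqref{pi1}.

At a null step, $x^{k+1}=x^k$ and $q_{k+1}=q_k$, so \eqref{desc} follows from $\mu_{k+1}\le\mu_k$. At any other step, Lipschitz continuity and \eqref{pi1} yield
\begin{equation}\label{basic}
G^k(x^{k+1})-G^k(x^k)\preceq\big(-s_k\ell_k+\tfrac12\pi_k\big)e.
\end{equation}

\emph{Case 1:} $\chi_k=0$. We have $\mu_kt_k\le s_k\ell_k$, because $\mu_k\le g_k$ for a solution and $t_k=0$ for a ray. Hence
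\[
\rho_{k+1}-\rho_k\le\frac{\mu_k}{3}(q_k-q_{k+1})\le\frac{\mu_k}{3}\Big(t_k-\frac{\ell_k}{R_k}\Big)\le\frac13s_k\ell_k-\frac23\beta_k\ell_k.
\]
Adding this to \eqref{basic} and using $(s_k+\beta_k)\ell_k\ge\pi_k$ gives \eqref{desc}.

\emph{Case 2:} $\chi_k=1$. Here $\rho_{k+1}-\rho_k\le\mu_k/3$. If $s_k\ge\beta_k$, the coefficient in \eqref{basic} equals $-\pi_k/2$. Otherwise $\pi_k\le\beta_k^2/M\le\mu_k/4$ by \eqref{mu}, and the coefficient is at most $\pi_k/2\le-\pi_k/6+\mu_k/6$. In both situations \eqref{desc} follows.

By \eqref{mu}, $\sum_k\chi_k\mu_k\le\delta(1+\frac12+\cdots)=2\delta$ and $\rho_0\le\delta/3$. Also $F\preceq G^{k+1}\preceq G^k$ and $G^0(x^0)=F(x^0)$. Summing \eqref{desc} now gives \eqref{sum}. The last assertion follows from \eqref{sum} and $\min_i\{F_i(x^0)-F_i(x^k)\}\le u(x^0)$.
\qed\medskip

Since $JG^k(x^k)v^k\preceq0$ and $\lambda_k\to0$, \eqref{rec} shows that along any subsequence of steps that are not null,
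\begin{equation}\label{lim}
x^k\to\bar x,\quad v^k\to v,\quad r_k\to\infty\quad\Longrightarrow\quad v\in C(\bar x).
\end{equation}
The value $r_k=\infty$ is allowed here. Thus distant answers point almost into a cone without lines. Steps in such directions cannot cancel one another, so a bounded sequence must also make steps towards nearby answers. The next proposition makes this precise.

\begin{proposition}\label{prop:R}
Assume (A2). Then there is $D'<\infty$ such that
\begin{equation}\label{path}
\sum_{j=a}^b\ell_j\le D'\Big(1+\sum_{j=a}^bt_j\Big)\qquad\text{for all }0\le a\le b,
\end{equation}
and a doubling at iteration $k$ is possible only if $R_k<D'$. Consequently, there are finitely many doublings, and
\[
\bar R:=\sup_kR_k\le\max\{R_0,2D'\}.
\]
If $\Omega$ contains no line, one can take $D'=D$.
\end{proposition}
\noindent\textbf{Proof.}
Suppose first that $\Omega$ contains no line, so that $D<\infty$ by Proposition \ref{prop:D}. Let $D'>D$, and choose $c$ for which the supremum in \eqref{D} is at most $D'$. We claim that
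\begin{equation}\label{one}
\ell_j\le D't_j+\ip{c}{x^{j+1}-x^j}.
\end{equation}
This is trivial at a null step. For a solution, take $(x,y)=(x^j,p^j)$ in \eqref{D} and multiply by $t_j$. For a ray, take $(x,y)=(x^j,x^j+\tau v^j)$ and let $\tau\to\infty$ to get $\ip{c}{v^j}\ge1$. This proves \eqref{one}. The choice $(x,y)=(x^{b+1},x^a)$ gives $\ip{c}{x^{b+1}-x^a}\le D'$. Summing \eqref{one} and letting $D'\downarrow D$, we obtain \eqref{path} with the constant $D$.

In the general case, let $\psi(x)=\ip{\bar c}{x}-\sum_iF_i(x)$. For $x\in S$ and $0\ne v\in C(x)$, the number $\ip{\nabla\psi(x)}{v}$ is a sum of nonnegative terms. If they all vanished, then \eqref{cbar} would give $-v\in C(x)$, contrary to (A2). Thus $\ip{\nabla\psi(x)}{v}>0$.

It follows that there is an integer $N\ge1$ such that $\ip{\nabla\psi(x^j)}{v^j}\ge1/N$ at every step that is not null and has $j\ge N$ and $r_j\ge N$. Otherwise, compactness and \eqref{lim} would produce $\bar x\in S$ and a unit vector $v\in C(\bar x)$ with $\ip{\nabla\psi(\bar x)}{v}\le0$.

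Let $P=\max_S\|\nabla\psi\|$. If $r_j<N$, then $\ell_j\le Nt_j$. Since $\nabla\psi$ is $mL$-Lipschitz on $\Omega$, we obtain for all $j\ge N$
\[
\psi(x^{j+1})-\psi(x^j)\ge\frac{\ell_j}{N}-(1+NP)t_j-\frac{mL}{2}\ell_j^2.
\]
The function $\psi$ is bounded on $S$, and $L\sum_j\ell_j^2\le6\Delta$ by Lemma \ref{lem:desc}. Summation gives \eqref{path} for $a\ge N$. Adding $\ell_0+\dots+\ell_{N-1}$ to $D'$ covers all $a$.

Finally, suppose that $\chi_k=1$, and let $a\le k$ be the largest index with $q_a=0$. For $a\le j<k$ we have $q_{j+1}>0$, so $R_{j+1}=R_j$ and $q_{j+1}=q_j+\ell_j/R_j-t_j$. Therefore $\sum_{j=a}^k(\ell_j/R_k-t_j)>1$, and \eqref{path} gives $R_k<D'$.
\qed\medskip

For the plain version, let $\gamma_k=\min_{j\le k}g_j$, and let the \emph{best iterate} $z^k$ be an $x^j$ with $j\le k$ and $g_j=\gamma_k$. Under (A2), put
\[
B=24L\bar R^2,\qquad k_0=\Big\lceil\frac{B\Delta\bar R^2}{\delta^2R_0^2}\Big\rceil.
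\]

\begin{theorem}\label{thm:crit}
Consider the plain version, with $F$ not necessarily convex.
\begin{enumerate}[\rm(i)]
\item Every limit point $\bar x$ of $\{x^k\}$ with $C(\bar x)=\{0\}$ is Pareto critical. Under (A1), this applies to all limit points.
\item Assume (A2). Then $\{z^k\}$ is bounded, all its limit points are Pareto critical, and
\begin{equation}\label{ncrate}
|\theta(z^k)|=\gamma_k=\mu_k\le\bar R\sqrt{\frac{24L\Delta}{k+1}}\qquad\text{for all }k\ge k_0.
\end{equation}
Moreover, $\{F(x^k)\}$ converges to the objective vector of a Pareto critical point.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.}
(i) Let $x^{k_j}\to\bar x$. Applying \eqref{sum} along this subsequence gives $\sum_k\pi_k<\infty$. By \eqref{lim} and $C(\bar x)=\{0\}$, we have $\limsup_jr_{k_j}<\infty$. Thus the answers at $x^{k_j}$ are eventually solutions, and \eqref{pi2} gives $|\theta(x^{k_j})|=g_{k_j}\to0$. Lemma \ref{lem:merit}(i) applies.

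(ii) Since $\{\mu_k\}$ is nonincreasing, Lemma \ref{lem:desc} gives
\[
(k+1)\mu_k^2\le\sum_{j\le k}\mu_j^2\le4L\bar R^2\sum_j\pi_j\le B\Delta.
\]
For $k\ge k_0$ this implies $\mu_k<\delta R_0/\bar R\le\delta R_0/R_k$, so $\mu_k=\gamma_k$. This proves \eqref{ncrate}. The points $z^k$ lie in $S$, and their limit points are Pareto critical by Lemma \ref{lem:merit}(i).

After the last doubling, $F(x^k)+\rho_ke$ is nonincreasing by \eqref{desc}, and it is bounded. Since $\rho_k\to0$, the sequence $\{F(x^k)\}$ converges. All $g_j$ are positive and $\gamma_k\to0$, so the index of $z^k$ tends to infinity. Hence $\{F(z^k)\}$ has the same limit.
\qed\medskip

We turn to convex objectives, beginning with the convergence of the whole sequence.

\begin{theorem}\label{thm:conv}
Let $F$ be convex and assume (A2). Then the sequence $\{x^k\}$ of the regularized version converges to a weak Pareto solution $\bar x$ of \eqref{mop}, and
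\[
u(x^k)=O(\omega_k/k).
\]
The limit $\bar x$ is the point nearest to $x^0$ in $\{x\in\Omega:F(x)\preceq F(\bar x)\}$.
\end{theorem}
\noindent\textbf{Proof.}
We consider only indices after the last doubling. For these, $R_k=\bar R$ and $\mu_k$ is a constant multiple of $\omega_k^{2/3}/(k+1)$. Monotonicity of $\{\omega_k\}$ gives $\lambda_k-\lambda_{k+1}\le\lambda_k/(k+2)$, and likewise for $\mu_k$. Hence
\begin{equation}\label{orders}
k\mu_k\to\infty,\qquad\mu_k=o(\lambda_k),\qquad\lambda_k-\lambda_{k+1}=o(\mu_k^2),\qquad\mu_k-\mu_{k+1}=o(\mu_k^2).
\end{equation}
Put $H=\max_Sh$ and $b_k=u_{G^k}(x^k)+\rho_k$. By Lemma \ref{lem:merit}(iii) and \eqref{sum}, the suprema defining $u_{G^k}(x^k)$ and $u(x^k)$ may be restricted to $y\in S$. Thus they are finite, and
\begin{equation}\label{shift}
u_{G^{k+1}}(x^{k+1})\le u_{G^k}(x^{k+1})+H(\lambda_k-\lambda_{k+1}),\qquad u(x^k)\le u_{G^k}(x^k)+H\lambda_k.
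\end{equation}

\emph{Step 1: $b_k\le2\mu_k$ for all large $k$.} By \eqref{desc}, Lemma \ref{lem:merit}(ii), \eqref{shift} and \eqref{orders}, there is $K$ such that
\begin{equation}\label{brec}
b_{k+1}-2\mu_{k+1}\le b_k-2\mu_k-\frac{\pi_k}{6}+\frac{\mu_k^2}{48M\bar R^2}\qquad\text{for all }k\ge K.
\end{equation}
At a null step, Lemma \ref{lem:merit}(iv) gives $b_k\le g_k+\mu_k/3<4\mu_k/3$. The right side of \eqref{brec} is then negative, by \eqref{mu}. At any other step, \eqref{pi1} and \eqref{brec} give
\begin{equation}\label{brec2}
b_{k+1}-2\mu_{k+1}\le b_k-2\mu_k-\frac{\pi_k}{12}.
\end{equation}
So once $b_k\le2\mu_k$ holds for some $k\ge K$, it holds for all later indices.

Suppose instead that $b_k>2\mu_k$ for all $k\ge K$. Then none of these steps is null, and $u_{G^k}(x^k)\ge5b_k/6$. By \eqref{pi2} and Lemma \ref{lem:merit}(iv), $\pi_k\ge5t_kb_k/6$; for a ray this holds because $t_k=0$. Since $\mu_{k+1}\le\mu_k$, \eqref{brec2} yields
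\begin{equation}\label{contr}
b_{k+1}\le\big(1-\tfrac5{72}t_k\big)b_k.
\end{equation}
Each step has $t_j=1$ or $\ell_j\ge\mu_j/(2M\bar R)$, so $\mu_j/(2M\bar R^2)\le t_j+\ell_j/\bar R$. Summing the inequalities $q_{j+1}\ge q_j+\ell_j/\bar R-t_j$ gives $\sum_{j=K}^k\ell_j/\bar R\le1+\sum_{j=K}^kt_j$. Therefore
\[
\frac1{2M\bar R^2}\sum_{j=K}^k\mu_j\le1+2\sum_{j=K}^kt_j.
\]
As $j\mu_j\to\infty$, we get $(\ln k)^{-1}\sum_{j=K}^kt_j\to\infty$, and \eqref{contr} gives $b_k=O(k^{-2})$. This contradicts $b_k>2\mu_k$ and completes Step 1. By \eqref{shift}, for large $k$,
\[
u(x^k)\le2\mu_k+H\lambda_k=O(\omega_k/k).
\]

\emph{Step 2: convergence.} Let $\Phi_k=G^k(x^k)+\rho_ke$. By \eqref{desc},
\begin{equation}\label{Phi}
\Phi_{k+1}\preceq\Phi_k-(\lambda_k-\lambda_{k+1})h(x^{k+1})e.
\end{equation}
The bounded sequence $\{\Phi_k\}$ thus decreases to some $F^*\in\R^m$. Since $\lambda_k\to0$ and $\rho_k\to0$, also $F(x^k)\to F^*$.

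The closed convex set $X=\{x\in\Omega:F(x)\preceq F^*\}$ contains all limit points of $\{x^k\}$, so it is nonempty. Let $\bar x$ minimize $h$ on $X$. Then $\liminf_kh(x^k)\ge h(\bar x)$. Summing \eqref{Phi} from $k$ to infinity gives
\[
\Phi_k\succeq F^*+\lambda_k\inf_{j>k}h(x^j)\,e.
\]
Since $F(\bar x)\preceq F^*$ and $\rho_k=o(\lambda_k)$, there are numbers $\eta_k=o(\lambda_k)$ with $G^k(\bar x)\preceq G^k(x^k)+\eta_ke$. Each $G_i^k$ is $\lambda_k$-strongly convex on $\Omega$, so
\[
G^k\Big(\frac{x^k+\bar x}{2}\Big)\preceq G^k(x^k)+\Big(\frac{\eta_k}{2}-\frac{\lambda_k}{8}\|x^k-\bar x\|^2\Big)e.
\]
Using this midpoint in the definition of $u_{G^k}(x^k)$, and then Step 1, we obtain
\[
\frac{\lambda_k}{8}\|x^k-\bar x\|^2\le u_{G^k}(x^k)+\frac{\eta_k}{2}\le2\mu_k+\frac{\eta_k}{2}=o(\lambda_k).
\]
Hence $x^k\to\bar x$ and $F(\bar x)=F^*$. Lemma \ref{lem:merit}(i) gives $u(\bar x)=0$.
\qed\medskip

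The plain version has no factor $\omega_k$ in its rate. Let $\nu=\log_2(\bar R/R_0)$ be the number of doublings.

\begin{theorem}\label{thm:rate}
Let $F$ be convex and assume (A2). In the plain version, every limit point of $\{x^k\}$ is a weak Pareto solution, and for all $k>k_0$,
\begin{equation}\label{crate}
u(x^k)\le\frac{6(\nu+3)^2L\bar R^2}{k-k_0},\qquad|\theta(z^k)|=\gamma_k\le\frac{24(\nu+3)L\bar R^2}{k-k_0}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof.}
Let $a_k=u(x^k)+\rho_k+\frac12\sum_{j\ge k}\chi_j\mu_j$ and $\kappa=(\nu+3)/2$. By \eqref{desc}, \eqref{pi1} and Lemma \ref{lem:merit}(ii),
\begin{equation}\label{arec}
a_{k+1}\le a_k-\mu_k^2/B.
\end{equation}
By Lemma \ref{lem:merit}(iv) and $\mu_k\le g_k$, we have $a_k\le(1+\frac13+\frac\nu2)g_k\le\kappa g_k$. As $\{a_k\}$ is nonincreasing, this gives $a_k\le\kappa\gamma_k$.

For $k\ge k_0$ we have $\mu_k=\gamma_k$, so $a_{k+1}\le a_k-a_k^2/(\kappa^2B)$. Lemma \ref{lem:seq} gives $a_k\le\kappa^2B/(k-k_0)$ for $k>k_0$. This proves the first bound and, by Lemma \ref{lem:merit}(i), the assertion on limit points.

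Now let $N=k-k_0$ and $k'=k_0+\lceil N/2\rceil$. Summing \eqref{arec} from $k'$ to $k$ yields
\[
\frac N2\gamma_k^2\le\sum_{j=k'}^k\mu_j^2\le Ba_{k'}\le\frac{2\kappa^2B^2}{N},
\]
which is the second bound.
\qed

\begin{remark}
If $\Omega$ contains no line, then $\bar R\le\max\{R_0,2D\}$. The bounds \eqref{ncrate} and \eqref{crate} are then uniform over all choices of answers, and the algorithm does not need to know $D$. By contrast, the constant in \cite[Theorem 4.3]{CZTY} contains $\sup_k\|p^k-x^k\|^2$, which may be infinite here.

If $R_0\ge D$, there are no doublings, and $u(x^k)\le54LR_0^2/(k-k_0)$. For bounds independent of the dimension, the order $1/k$ is optimal already for one objective on a compact set \cite{Jag,Lan}.
\end{remark}

The last theorem is a converse.

\begin{theorem}\label{thm:nec}
Let $F$ be convex and suppose that (A2) fails. Consider any method that, at each iteration, obtains an answer for $F$ at the current point and moves in its direction by a length of its own choice. Then there are a starting point in $S$ and a choice of answers for which all iterates lie on one line and $\gamma_k=\infty$ for all $k$.
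\end{theorem}
\noindent\textbf{Proof.}
If $S$ is unbounded, start at $x^0$ and always answer with the ray $v$ of Remark \ref{rem:A}.

Otherwise there are $x\in S$ and a unit vector $v$ with $\pm v\in C(x)$. Then $x+\R v\subset\Omega$ and $JF(x)v=0$. By convexity, each function $\tau\mapsto\ip{\nabla F_i(x+\tau v)}{v}$ is nondecreasing. Hence $v$ is a ray at $x+\tau v$ when $\tau\le0$, and $-v$ is a ray there when $\tau\ge0$. Start at $x$ and always answer with these rays.
\qed\medskip

Thus, for convex $F$, some step size rule achieves $\gamma_k\to0$ for all starting points and all answers if and only if (A2) holds for all $x^0$ and $\delta$. In that case the rule \eqref{step} achieves $\gamma_k=O(1/k)$. The proof of Theorem \ref{thm:nec} may return a ray where \eqref{sub} also has a solution. Example \ref{ex:A2} shows that neither half of (A2) can be dropped even if such answers are forbidden.

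\section{Examples}\label{sec:5}

The first example shows that the adaptive step size can fail without (A1), although every subproblem is solvable.

\begin{example}\label{ex:jam}
Let $\Omega=\R^2_+$, $x^0=(1,0)$, $L=1$ and
\[
F_1(x)=4x_1,\qquad F_2(x)=\tfrac12x_1^2+\tfrac14(x_2-1)^2.
\]
Both objectives are convex. Assumption (A2) holds because $F_2$ is coercive and $\Omega$ contains no line. At each $x\in\Omega$, the subproblem for $F$ is a linear program bounded below by $-4x_1$, so it has a solution.

Suppose that $0<x_1\le1$ and $\epsilon:=1-x_2\in(0,1]$. Then $\theta(x)=-4x_1$, and every solution $p$ satisfies
\[
p_1=0,\qquad p_2-x_2\ge\frac{2x_1(4-x_1)}{\epsilon}\ge\frac{6x_1}{\epsilon}.
\]
The adaptive step has length at most $|\theta(x)|/\|p-x\|\le2\epsilon/3$. So $x_2$ increases but stays below $1$, while $x_1$ decreases by at most one sixth of the increase in $x_2$. By induction, $x_1^k\ge1-x_2^k/6>5/6$ for all $k$.

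Hence every run of the algorithm of \cite{CZTY} from $x^0$ converges to a point $\bar x$ with $\bar x_1\ge5/6$. This point is not Pareto critical, since $(-1,0)$ is a feasible descent direction for both objectives. For the safeguarded algorithm, Theorems \ref{thm:conv} and \ref{thm:rate} apply.
\end{example}

\begin{example}\label{ex:A2}
Let $m=1$, and minimize $F=\frac12\|w\|^2$ over one of the two sets
\[
\Omega_1=\{w\in\R^2\},\qquad\Omega_2=\{(w,\tau)\in\R^2\times\R:\|w\|\le\tau\}.
\]
On $\Omega_1$ only the second half of (A2) fails, and on $\Omega_2$ only the first. In both cases the minimum value $0$ is attained.

If $w^k\ne0$, the subproblem is unbounded below. Choose a unit vector $d^k\in\R^2$ with $\ip{w^k}{d^k}=-2^{-k-1}\|w^k\|$. Then $d^k$ for $\Omega_1$, and $(d^k,1)/\sqrt2$ for $\Omega_2$, is a ray of strict descent. A step of any length along it gives
\[
\|w^{k+1}\|^2\ge(1-4^{-k-1})\|w^k\|^2.
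\]
Since $\prod_{k\ge0}(1-4^{-k-1})\ge2/3$, every step size rule started with $w^0\ne0$ has $F(x^k)\ge\frac23F(x^0)>0$ for all $k$.
\end{example}

\end{document}
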